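# The Turnpike Phenomenon under Probabilistic Constraints Can Be Arbitrarily Slow for Stationary Gaussian Noise

Claude

*Autonomous unpublished manuscript*

We study linear-quadratic control problems in discrete time with here-and-now decisions, a given initial state and a given expected terminal state. Over the horizon $T$, the trajectory must stay in a convex body with probability at least $\zeta^T$ times the maximal one. Gugat, Heitsch and Henrion compared the optimal expected states with those of a penalized problem with free endpoints. Under hypotheses on the optimal solutions, they bounded the sum of the squared distances independently of $T$.

We determine what holds without these hypotheses for stationary Gaussian noise with uniformly positive definite covariance matrices. The sum is always $o(T)$, and it is bounded if the covariances are absolutely summable. The order $o(T)$ is optimal. Consider a scalar system with coefficient $a>0$, $a\ne1$, a desired state different from the midpoint of the admissible interval, and $\zeta$ sufficiently close to $1$. Given any sequence $\varepsilon_T\to0$, a Baire-generic spectral density in our class makes the averages of the two trajectories over the middle third of the horizon differ by more than $\varepsilon_T$ for infinitely many $T$. For these densities, no steady state is a turnpike.

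*Keywords:* Chance constraints, turnpike phenomenon, lower bound, stationary Gaussian process, Toeplitz matrix, Steklov problem.

*2020 Mathematics Subject Classification:* 90C15, 90C31, 49N10, 60G15.

## 1. Introduction

Turnpike theorems state that optimal trajectories over a long horizon spend most of their time near a reference trajectory. For deterministic problems the approach is often exponentially fast, see [3] and the survey [13]. Stochastic linear-quadratic problems with adapted controls and without probabilistic constraints are treated in [9, 12].

A joint probabilistic constraint [8] couples all time steps, so that these results do not apply. Gugat, Heitsch and Henrion [4] proved a turnpike theorem for such a constraint. Their reference trajectory solves a penalized problem with free endpoints, and its squared Euclidean distance $\mathcal D_T$ from the optimal expected trajectory is shown to be bounded in $T$.

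The theorem in [4] assumes that certain optimal expected states are uniformly bounded and that a conditional probability stays away from zero. The authors regard the boundedness as intuitively clear. They deduce the other assumption from it for independent Gaussian noise, and leave the verification in terms of the problem data open. Their long-horizon experiments use correlated stationary Gaussian noise.

We find the exact worst-case order of $\mathcal D_T$ for stationary Gaussian noise whose covariance matrices are bounded below by a fixed positive multiple of the identity. In every dimension $\mathcal D_T=o(T)$, and $\mathcal D_T=O(1)$ for absolutely summable covariances.

Our main result is that $o(T)$ cannot be replaced by any smaller order. It concerns scalar systems with $a>0$, $a\neq1$, an off-center desired state and a level parameter $\zeta$ close to $1$. For a generic spectral density, both the boundedness hypothesis and the turnpike estimate of [4] then fail. The slow convergence takes place in the middle of the horizon, and it occurs for densities arbitrarily close in $L^1$ to that of white noise. We know of no earlier lower bound of this kind.

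The mechanism comes from the theory of orthogonal polynomials. Steklov conjectured that orthonormal polynomials are bounded if their weight is bounded below. Rakhmanov [7] disproved this, and Aptekarev, Denisov and Tulyakov [1] showed that the classical bound $o(\sqrt n)$ in the degree $n$ is optimal. The terminal value of the free trajectory behaves much like the value of such a polynomial.

From [1] we take the idea of combining a power singularity with the truncated trigonometric moment problem. Their theorem does not apply directly, because our optimality system is nonlinear and contains an unknown multiplier. We use a different construction, a rank-one perturbation of a skew-circulant matrix, for which both effects can be controlled.

Section 2 states the problem and its optimality conditions. Section 3 contains the upper bound, the construction, the lower bound and a discussion of the assumptions. Section 4 gives two reservoir examples, and Section 5 concludes.

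## 2. Time-discrete systems with stationary noise

We use the model of [4]. The states $l_t\in\mathbb R^n$ satisfy
$$l_t=Al_{t-1}+Bx_t+\xi_t\qquad(t=1,\dots,T), \tag{1}$$
where $T\ge2$, $l_0$ is given, $B$ is invertible and the controls $x_t$ are deterministic. The noise is a stationary Gaussian process with mean $E$. We assume that, for some $s>0$, the covariance matrix of $(\xi_1,\dots,\xi_T)$ satisfies
$$\Sigma_T\ge s^2I\qquad\text{for all }T. \tag{2}$$

Let $F\subset\mathbb R^n$ be compact and convex with nonempty interior. Let $d\in F$ be the desired state, and define $x^d$ by $d=Ad+Bx^d+E$. For $\gamma>0$ put
$$J=\sum_{t=0}^T\|\mathbb El_t-d\|^2+\gamma\sum_{t=1}^T\|Bx_t-Bx^d\|^2,\qquad \varphi=\mathbb P(l_1,\dots,l_T\in F).$$
Let $p_{\max}(T)$ be the maximum of $\varphi$ subject to $\mathbb El_T=d$. Fix $\zeta\in(0,1)$ and write $\delta=-\ln\zeta$. We consider
$$\mathbf P(T):\qquad \min J\quad\text{subject to}\quad \mathbb El_T=d,\quad \varphi\ge\zeta^Tp_{\max}(T). \tag{3}$$

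Since $B$ is invertible, we may take the expected states $u=(u_0,\dots,u_T)$ as variables. Define matrices $L_0$ and $L$ with block rows $t=1,\dots,T$ by
$$(L_0u)_t=u_t-Au_{t-1},\qquad (Lu)_1=u_1,\qquad (Lu)_t=(L_0u)_t\quad(t\ge2).$$
Put
$$\mathbf d=(d,\dots,d),\qquad M=I+\gamma L_0^\top L_0,\qquad Q=L^\top\Sigma_T^{-1}L,\qquad q=\frac{(1+\|A\|)^2}{s^2}.$$
Then $J(u)=\langle u-\mathbf d,M(u-\mathbf d)\rangle$. The rows and columns of $Q$ for time $0$ vanish, and the remaining block is the inverse covariance matrix of $(l_1,\dots,l_T)$.

Let $G=-\ln\varphi$. Let $z(u)$ and $\Gamma(u)$ be the mean and the covariance matrix of $(0,l_1,\dots,l_T)$ conditioned on $l_1,\dots,l_T\in F$. Thus $z_t(u)\in F$ for $t\ge1$. Differentiation under the integral gives
$$\nabla G(u)=Q(u-z(u)),\qquad z'(u)=\Gamma(u)Q,\qquad 0\le\nabla^2G=Q-Q\Gamma Q\le Q\le qI. \tag{4}$$
The convexity of $G$ is Prékopa's theorem [8, Theorem 10.2.1].

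Problem (3) has a strongly convex objective and a Slater point. It therefore has a unique optimal expected trajectory $m$. There is a multiplier $\mu\ge0$ such that $m$ minimizes $\frac12J+\mu G$ subject to $u_0=l_0$ and $u_T=d$. The multiplier is unique. Indeed, if the probabilistic constraint is active, then $m$ does not minimize $G$ under the endpoint conditions, so the gradient of $G$ in the remaining variables is nonzero.

The turnpike of [4] is the minimizer $\hat m$ of $\frac12J+\mu G$ with both endpoints free. (The weight $\lambda_T$ used there equals $1/(1+2\mu)$.) We study
$$\mathcal D_T=\sum_{t=0}^T\|m_t-\hat m_t\|^2=\|m-\hat m\|^2. \tag{5}$$
With $z=z(m)$ and $\hat z=z(\hat m)$, the optimality conditions read
$$M(m-\mathbf d)+\mu Q(m-z)=\tau,\qquad M(\hat m-\mathbf d)+\mu Q(\hat m-\hat z)=0, \tag{6}$$
where $\tau_t=0$ for $0<t<T$. The dependence of these objects on $T$ is suppressed in the notation. By *the data* we mean $A,F,d,l_0,\gamma,s,\zeta$.

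**Lemma 2.1.** *There are constants $T_0,\bar\mu,C$, depending only on the data, such that for $T\ge T_0$*
$$\mu\le\bar\mu,\qquad \|m\|+\|\hat m\|+\|\tau\|\le C\sqrt T,\qquad G(m)\le\min G+\delta T+C, \tag{7}$$
*and*
$$\mathcal D_T\le\langle\tau,m-\hat m\rangle\le C\left(\|\hat m_0-l_0\|^2+\|\hat m_T-d\|^2\right). \tag{8}$$

**Proof.** As $F$ is bounded, $G$ is coercive in $(u_1,\dots,u_T)$ and has a minimizer $u^*$ with $u_0^*=l_0$. By (4), $u^*_t=z_t(u^*)\in F$ for $t\ge1$. Replacing $u_T^*$ by $d$ gives a trajectory $u^\circ$ with $J(u^\circ)\le CT$ and, by (4), $G(u^\circ)\le\min G+C$. Hence
$$\min G\le-\ln p_{\max}(T)\le\min G+C,$$
which proves the last inequality in (7).

Comparing $m$ with $u^\circ$ and using complementarity, we get
$$\tfrac12J(m)+\mu(\delta T-C)\le CT.$$
For large $T$ this bounds $\mu$ and $\|m\|^2/T$. Comparing $\hat m$ with $u^*$ gives $J(\hat m)\le J(u^*)\le CT$.

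Finally, $\tau=M(m-\hat m)+\mu(\nabla G(m)-\nabla G(\hat m))$. By (4), this yields $\mathcal D_T\le\langle\tau,m-\hat m\rangle$ and $\|\tau\|\le C\sqrt{\mathcal D_T}$. Since $\tau$ is supported at the times $0$ and $T$, the remaining assertions follow from the Cauchy–Schwarz inequality. □

## 3. The optimal order in the turnpike estimate

### 3.1. An upper bound in terms of the noise

The first part of the next proof is modeled on the classical $o(\sqrt n)$ bound for orthonormal polynomials, see [1, Theorem 0.2].

**Theorem 3.1.** *Under the assumptions of Section 2, $\mathcal D_T=o(T)$. If in addition $\sum_{t}\|\operatorname{Cov}(\xi_1,\xi_t)\|<\infty$, then $\sup_T\mathcal D_T<\infty$.*

**Proof.** Put $W_T=M+\mu Q\ge I$. By (6),
$$\hat m-\hat z=W_T^{-1}M(\mathbf d-\hat z). \tag{9}$$
The entries of $\hat z$ and $M(\mathbf d-\hat z)$ are uniformly bounded. By (8), it suffices for the first assertion to show $\|W_T^{-1}e\|_1=o(\sqrt T)$ for each coordinate vector $e$ belonging to time $0$ or time $T$. It is enough to do so along subsequences on which $\mu$ converges.

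Enumerate the times starting from the endpoint in question. Regard all matrices as operators on $\ell^2(\mathbb N;\mathbb R^n)$, extending $M$ by the identity and $L$, $\Sigma_T^{-1}$ by zero. The matrices $M,L,L^\top$ are uniformly bounded and banded, and each entry is eventually constant. So they converge strongly.

By stationarity, $\Sigma_T$ is a leading principal submatrix of $\Sigma_{T+1}$ in either enumeration. The formula
$$\langle y,\Sigma_T^{-1}y\rangle=\sup_{y'\in\mathbb R^{nT}}\big(2\langle y,y'\rangle-\langle y',\Sigma_Ty'\rangle\big)$$
shows that the operators $\Sigma_T^{-1}$ increase. They are bounded by (2), so they also converge strongly.

Thus $W_T$ converges strongly to some $W\ge I$, and
$$W_T^{-1}e-W^{-1}e=W_T^{-1}(W-W_T)W^{-1}e\to0 .$$
The vectors $W_T^{-1}e$ therefore have uniformly small tails in $\ell^2$. They have $O(T)$ nonzero entries, so the Cauchy–Schwarz inequality gives $\|W_T^{-1}e\|_1=o(\sqrt T)$.

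For the second assertion we use Wiener's lemma for matrices [2, 11]: if $(X_{ij})_{i,j\in\mathbb Z}$ is invertible on $\ell^2(\mathbb Z)$ and $\sum_k\sup_i|X_{i,i+k}|<\infty$, then $X^{-1}$ has the same summability property.

Apply it to the block diagonal matrix formed from all $\Sigma_T$ with $T\ge T_0$, completed by the identity on the negative indices. It follows that one summable sequence dominates the diagonals of all $\Sigma_T^{-1}$. The same then holds for the $W_T$ and, by a second application, for the $W_T^{-1}$. By (9), the entries of $\hat m$ are uniformly bounded, and (8) finishes the proof. □

### 3.2. A convexity estimate for scalar systems

For the rest of Section 3 let
$$n=1,\qquad A=a>0,\qquad F=[-1,1],\qquad \kappa=e^{-q/2}.$$
Any nondegenerate compact interval reduces to $[-1,1]$ by an affine change of the state. The function $G$ is now even, so $\min G=G(0)$. The following lemma adapts the method of Helffer and Ledoux to a cube, see [5, 6].

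**Lemma 3.2.** *For all trajectories $u,u'$,*
$$G(u)-G(0)\ge\frac{\kappa}{2(\kappa+q)}\langle u,Qu\rangle, \tag{10}$$
$$\kappa\|z(u)-z(u')\|^2\le\langle z(u)-z(u'),\nabla G(u)-\nabla G(u')\rangle. \tag{11}$$

**Proof.** We omit the coordinate $0$, which plays no role, and first prove $\Gamma(u)\le(Q+\kappa I)^{-1}$.

Let $\nu$ be the conditional law of $(l_1,\dots,l_T)$ on $\Omega=[-1,1]^T$. Its density is $e^{-V}$ with $\nabla^2V=Q$. Put $\mathcal Lf=\sum_t(\partial_t^2f-\partial_tV\,\partial_tf)$. Let $\mathcal P$ be the span of the functions $\prod_t\cos(k_t\pi(y_t+1)/2)$ with integers $k_t\ge0$.

For $f\in\mathcal P$, both $\partial_tf$ and $\partial_{t'}\partial_tf$ $(t'\ne t)$ vanish on the faces $y_t=\pm1$. Two integrations by parts therefore produce no boundary terms and give
$$\int(\mathcal Lf)^2d\nu=\int\Big(\sum_{t,t'}(\partial_t\partial_{t'}f)^2+\langle\nabla f,Q\nabla f\rangle\Big)d\nu .$$

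If $g(\pm1)=0$, then $\int_{-1}^1g'^2e^{\alpha y}dy\ge\int_{-1}^1g^2e^{\alpha y}dy$ for every real $\alpha$. This follows from Wirtinger's inequality for $ge^{\alpha y/2}$. As a function of $y_t$, the density of $\nu$ is proportional to $e^{\alpha y_t}e^{-Q_{tt}y_t^2/2}$, and the last factor lies in $[\kappa,1]$. Hence $\int(\partial_t^2f)^2d\nu\ge\kappa\int(\partial_tf)^2d\nu$, and
$$\int(\mathcal Lf)^2d\nu\ge\int\langle\nabla f,(Q+\kappa I)\nabla f\rangle\, d\nu .$$
For $e\in\mathbb R^T$ it follows that
$$\Big(\int\langle e,y-z(u)\rangle\,\mathcal Lf\,d\nu\Big)^2=\Big(\int\langle e,\nabla f\rangle\, d\nu\Big)^2\le\langle e,(Q+\kappa I)^{-1}e\rangle\int(\mathcal Lf)^2d\nu .$$

Let $\overline{\mathcal P}$ be the closure of $\mathcal P$ in $H^2(\Omega)$. Cosine expansion shows that $\sum_t\partial_t^2-1$ is an isomorphism from $\overline{\mathcal P}$ onto $L^2(\Omega)$. The operator $\mathcal L$ is a compact perturbation of it and so has Fredholm index zero. Its kernel consists of the constants, since $\int f\mathcal Lf\,d\nu=-\int\|\nabla f\|^2d\nu$. Its range thus has codimension one and equals the space of functions of $\nu$-mean zero. Letting $\mathcal Lf$ tend to $\langle e,y-z(u)\rangle$ proves the bound on $\Gamma(u)$.

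By (4), $\nabla^2G\ge\kappa Q(Q+\kappa I)^{-1}\ge\frac{\kappa}{\kappa+q}Q$, which gives (10).

Next let $\eta=z(u)-z(u')$. Then $\eta=\bar\Gamma Q(u-u')$, where $\bar\Gamma$ is the average of $\Gamma$ over the segment from $u'$ to $u$. Since $0<\bar\Gamma\le(Q+\kappa I)^{-1}$, we get $\langle\eta,Q(u-u')\rangle\ge\langle\eta,(Q+\kappa I)\eta\rangle$. By (4), this is (11). □

### 3.3. Construction of the noise

Let $\mathcal S$ be the set of even functions $\sigma\in L^1(-\pi,\pi)$ with $\sigma\ge s^2$. It is a complete metric space for the norm $\|\sigma\|_{L^1}=\frac1{2\pi}\int|\sigma|$. Each $\sigma\in\mathcal S$ is the spectral density of a noise satisfying (2), with the Toeplitz covariance matrix
$$\Sigma_T=\mathsf T(\sigma)=\Big(\frac1{2\pi}\int_{-\pi}^\pi\sigma(\theta)e^{i(t-t')\theta}d\theta\Big)_{t,t'=1}^T .$$

Let $\mathcal S_0$ consist of the trigonometric polynomials in $\mathcal S$ with $\sigma(0)=s^2$. This set is dense. To see this, approximate $\sigma-s^2$ by a Fejér mean and multiply by $1-\cos^{2j}(\theta/2)$ with $j$ large.

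Fix $\sigma\in\mathcal S_0$ and $v\in(0,1]$, and let $T$ be large. In this subsection $\mu$ is an arbitrary number in $[0,\bar\mu]$, and we use two conventions.

- Constants $C$ may depend on the data and on $\sigma$, but not on $v$, $T$ or $\mu$.
- The symbols $O$ and $o$ refer to $T\to\infty$ with $\sigma$ and $v$ fixed, uniformly in $\mu$. For vectors they refer to the Euclidean norm.

A *corner matrix* is a matrix of norm at most $C$ whose nonzero columns have indices within distance $C$ of $1$ or $T$.

Let $\Theta=\{\theta\in(-\pi,\pi]:e^{iT\theta}=-1\}$ and $\operatorname{av}(k)=\frac1T\sum_{\theta\in\Theta}k(\theta)$. For a real even function $k$ define the skew-circulant matrix
$$\mathsf S(k)=\big(\operatorname{av}(ke^{i(t-t')\theta})\big)_{t,t'=1}^T .$$
It is real, symmetric and Toeplitz. Its eigenvectors are $(e^{it\theta})_t$, with eigenvalues $k(\theta)$, $\theta\in\Theta$. In particular $\mathsf S(k)\mathsf S(k')=\mathsf S(kk')$. If $k$ is a trigonometric polynomial of fixed degree $j$, then $\mathsf S(k)$ and $\mathsf T(k)$ differ only in entries with $|t-t'|\ge T-j$.

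Let $\mathbf 1=(1,\dots,1)\in\mathbb R^T$. Summing a geometric series gives
$$(\mathsf S(k)\mathbf 1)_t=\operatorname{av}\Big(k\,\frac{\sin((t-\frac12)\theta)}{\sin(\theta/2)}\Big),\qquad |(\mathsf S(k)\mathbf 1)_t|\le2\min(t,T+1-t)\operatorname{av}|k| . \tag{12}$$
Similarly, for indicator vectors $\chi,\chi'$ of intervals,
$$\langle\mathbf 1,\mathsf S(k)\mathbf 1\rangle=\operatorname{av}\frac{k}{\sin^2(\theta/2)},\qquad |\langle\chi,\mathsf S(k)\chi'\rangle|\le\operatorname{av}\frac{|k|}{\sin^2(\theta/2)} . \tag{13}$$

Our weight has a power singularity, lowered at the two smallest frequencies:
$$w(\theta)=v|\theta|^{-3/4}\quad(|\theta|>\pi/T),\qquad w(\pm\pi/T)=v\sqrt T . \tag{14}$$
For nonincreasing $f\ge0$ we have $\frac1T\sum_{\theta\in\Theta,\,|\theta|>\pi/T}f(|\theta|)\le\frac1\pi\int_{\pi/T}^\pi f$. Together with $|\sin(\theta/2)|\ge|\theta|/\pi$, this gives
$$\begin{gathered}\operatorname{av}(w)\le3v,\qquad \operatorname{av}\frac1{w^2\sin^2(\theta/2)}\le\frac{2+2\pi^{3/2}}{v^2}\le\frac{14}{v^2},\\ \frac1T\sum_{\theta\in\Theta,\,|\theta|>\pi/T}\frac1{w\sin^2(\theta/2)}=O(T^{1/4}).\end{gathered} \tag{15}$$

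Put
$$R=\mathsf S(w),\qquad N=\mathsf T(\sigma)+R,\qquad N_0=\mathsf S(\sigma+w),\qquad H=N-N_0 .$$
Then $N,N_0\ge s^2I$, and
$$N^{-1}=N_0^{-1}-N_0^{-1}H'N_0^{-1},\qquad H'=H-HN^{-1}H. \tag{16}$$
Both $H$ and $H'$ are symmetric corner matrices.

**Lemma 3.3.** *If $v$ is sufficiently small, then for every large $T$ there is $\sigma_T\in\mathcal S$ with $\|\sigma_T-\sigma\|_{L^1}\le3v$ and*
$$\mathsf T(\sigma_T)^{-1}=N^{-1}+\frac{v^2}{16s^2}N^{-1}\mathbf 1\mathbf 1^\top N^{-1}. \tag{17}$$

**Proof.** As $\sigma\in\mathcal S_0$, we have $\sigma\le s^2+C\sin^2(\theta/2)$. By (13) and (15),
$$\langle\mathbf 1,(R^{-1}-N_0^{-1})\mathbf 1\rangle=\operatorname{av}\frac{\sigma}{w(w+\sigma)\sin^2(\theta/2)}\le\frac{14s^2}{v^2}+\frac Cv .$$
By (12) and (16), replacing $N_0$ by $N$ changes the left side by at most $C$. Thus, for small $v$,
$$\frac1c:=\frac{16s^2}{v^2}+\langle\mathbf 1,N^{-1}\mathbf 1\rangle>\langle\mathbf 1,R^{-1}\mathbf 1\rangle .$$

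Hence the real Toeplitz matrix $R-c\mathbf 1\mathbf 1^\top$ is positive definite. Every such matrix equals $\mathsf T(f)$ for an even, continuous, positive function $f$, namely its Bernstein–Szegő (autoregressive) density [10, Section 1.7]. The diagonal entries show that $\|f\|_{L^1}=\operatorname{av}(w)-c\le3v$.

Put $\sigma_T=\sigma+f$. Then $\mathsf T(\sigma_T)=N-c\mathbf 1\mathbf 1^\top$, and (17) is the Sherman–Morrison formula. □

For the density $\sigma_T$ and the horizon $T$ we therefore have
$$Q=Q_0+rr^\top,\qquad Q_0=L^\top N^{-1}L,\qquad r=\frac v{4s}L^\top N^{-1}\mathbf 1,\qquad\|r\|^2\le q . \tag{18}$$
Set $K=M+\mu Q_0$. The next two lemmas show that $K$ transmits almost nothing from the endpoints to the interior, whereas $r$ is present both in the interior and at the terminal time.

**Lemma 3.4.** *Let $0\le\alpha<\alpha'\le1$, and let $\chi$ be the indicator vector of $\{t:\alpha T<t\le\alpha'T\}$. Then*

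(a) $\|Q_0\chi\|=O(1)$ *and* $\displaystyle\langle r,\chi\rangle=\frac{(1-a)\sqrt T}{\pi s}\int_\alpha^{\alpha'}\sin(\pi x)\,dx+o(\sqrt T)$;

(b) $\|K^{-1}e_0\|_1+\|K^{-1}e_T\|_1=o(\sqrt T)$.

**Proof.** (a) By (13), (15) and (16), the vectors $N_0^{-1}\chi$ and $N^{-1}\chi$ are $O(1)$. This includes the case $\chi=\mathbf 1$. Since $L\chi=(1-a)\chi+O(1)$, we obtain $Q_0\chi=O(1)$ and
$$\langle r,\chi\rangle=\frac{v(1-a)}{4s}\langle N_0^{-1}\mathbf 1,\chi\rangle+O(1).$$
By (13) and (15), the frequencies $|\theta|>\pi/T$ contribute $O(T^{1/4})$ to $\langle N_0^{-1}\mathbf 1,\chi\rangle$. By (12), the two remaining frequencies contribute
$$\frac{2\sum_t\chi_t\sin((t-\frac12)\pi/T)}{T\,(\sigma(\pi/T)+v\sqrt T)\sin(\pi/(2T))}=\frac{4\sqrt T}{\pi v}\int_\alpha^{\alpha'}\sin(\pi x)\,dx+o(\sqrt T).$$

(b) Call a bounded sequence of matrices *almost sparse* if for each $\varepsilon>0$ there is $j$ such that, for all large $T$, the matrix is within $\varepsilon$ in operator norm of one with at most $j$ nonzero entries per column. This property is preserved by sums, products, bounded scalar factors and limits that are uniform in $T$.

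The function $(\sigma+v|\theta|^{-3/4})^{-1}$, with value $0$ at $0$, is continuous on the circle. On $\Theta$ it differs from $(\sigma+w)^{-1}$ by $o(1)$ uniformly. Approximating it by trigonometric polynomials shows that $N_0^{-1}$ is almost sparse. By (16), so are $N^{-1}$ and $K$, for any choice of $\mu=\mu(T)\in[0,\bar\mu]$.

Since $I\le K\le CI$, the Neumann series shows that $K^{-1}$ is almost sparse. For large $T$, each of its columns thus has $\ell^1$ norm at most $\varepsilon\sqrt{T+1}+(1+\varepsilon)\sqrt j$. As $\varepsilon$ is arbitrary, (b) follows. □

**Lemma 3.5.** *If $v$ is sufficiently small, then*
$$\liminf_{T\to\infty}\ \min_{0\le\mu\le\bar\mu}|(K^{-1}r)_T|>0 .$$

**Proof.** Put $h=\frac{4s}vK^{-1}r$ and $y=N^{-1}(\mathbf 1-\mu Lh)$. Both vectors are $O(1)$, and
$$Mh-L^\top y=0,\qquad \mu Lh+Ny=\mathbf 1 . \tag{19}$$
With $\ell(\theta)=|1-ae^{i\theta}|^2$ we have
$$LL^\top=\mathsf T(\ell)-a^2e_1e_1^\top,\qquad L_0=L-ae_1e_0^\top .$$

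*Step 1.* We show that
$$|(Ry)_{T-j}|\le C(j+1)\sqrt v\qquad(0\le j<T). \tag{20}$$
We compare (19) with its skew-circulant analogue. Let
$$k=\frac1{(\sigma+w)(1+\gamma\ell)+\mu\ell},\qquad\tilde\psi=\mathsf S(k)\mathbf 1,\qquad\tilde h=L^\top\tilde\psi,\qquad\tilde y=\mathsf S(1+\gamma\ell)\tilde\psi .$$
The residuals of $(\tilde h,\tilde y)$ in (19) are
$$\rho_1=\big(ML^\top-L^\top\mathsf S(1+\gamma\ell)\big)\tilde\psi,\qquad \rho_2=\mu\big(LL^\top-\mathsf S(\ell)\big)\tilde\psi+H\tilde y .$$
The three matrices acting on $\tilde\psi$ and $\tilde y$ here are corner matrices. Since $0<k\le k(1+\gamma\ell)\le s^{-2}$, (12) gives $\|\rho_1\|+\|\rho_2\|\le C$.

The differences $h'=\tilde h-h$ and $y'=\tilde y-y$ satisfy
$$\mu\langle h',Mh'\rangle+\langle y',Ny'\rangle=\mu\langle h',\rho_1\rangle+\langle y',\rho_2\rangle .$$
By the Cauchy–Schwarz inequality, the left side is at most $\mu\|\rho_1\|^2+s^{-2}\|\rho_2\|^2\le C$. As $0\le R\le N$ and $R_{tt}\le3v$, we get
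$$|(Ry')_t|\le R_{tt}^{1/2}\langle y',Ry'\rangle^{1/2}\le C\sqrt v .$$
Moreover $|(R\tilde y)_{T-j}|\le C(j+1)v$ by (12) and (15). This proves (20).

*Step 2.* We reduce (19) to a banded Toeplitz equation. Put $\psi=y-\gamma L_0h$. The first equation in (19) gives $h_t=(L^\top\psi)_t$ for $t\ge1$, and in particular $\psi_T=h_T$. Consequently $Lh=\mathsf T(\ell)\psi$ and $y=\mathsf T(1+\gamma\ell)\psi$, up to $O(1)$ multiples of $e_1$.

The matrices $\mathsf T(\sigma)\mathsf T(1+\gamma\ell)$ and $\mathsf T(\sigma(1+\gamma\ell))$ are banded and differ only in their first and last columns. With $\Pi=\sigma(1+\gamma\ell)+\mu\ell$, the second equation in (19) becomes
$$\mathbf 1-Ry=\mathsf T(\Pi)\psi+h_T\rho_3+\rho_4 . \tag{21}$$
Here $\|\rho_3\|\le C$, and $\rho_4=O(1)$ is supported on indices $t\le C$.

*Step 3.* By the Fejér–Riesz theorem, $\Pi(\theta)=|P(e^{i\theta})|^2$ for a real polynomial $P$ without zeros in the closed unit disc. Its degree and coefficients are bounded by $C$. We have $|P|\ge s$ on the unit circle, and hence on the disc. Therefore $|P|\ge s/2$ on a larger disc that does not depend on $\mu$. The Taylor coefficients $\omega_j$ of $1/P$ thus satisfy $|\omega_j|\le C\varrho^j$, with $\varrho<1$ independent of $\mu$ and $v$.

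Define $g\in\mathbb R^T$ by $g_{T-j}=\omega_j$. On the circle, $\Pi/P=\overline P$ has no Fourier coefficients of positive index. Hence
$$\mathsf T(\Pi)g=P(0)e_T+o(1),\qquad\langle g,\mathbf 1\rangle=\frac1{P(1)}+o(1),\qquad\langle g,\rho_4\rangle=o(1).$$
Taking the scalar product of (21) with $g$ and using (20), we find
$$\frac1{|P(1)|}-C\sqrt v\le C|h_T|+o(1).$$
Since $|P(1)|\le C$, the assertion follows for small $v$. □

### 3.4. The lower bound

We now assume
$$b:=\frac{2(1-a)d}{\pi^2s}\ne0,\qquad 0<\delta\le\frac{\kappa b^2}{8(\kappa+q)} . \tag{22}$$
For $j=1,2$ let $\mathcal A_j(u)$ be the arithmetic mean of the $u_t$ with $(j-1)T/3<t\le jT/3$. Put
$$\beta=\frac{3(1-a)}{2\pi^2s\,(1+\gamma(1-a)^2)},\qquad c_*=\frac{|\beta b|}{5q}>0 .$$

**Proposition 3.6.** *Assume* (22). *Let $\sigma\in\mathcal S_0$, and let $v$ be small enough for Lemmas* 3.3 *and* 3.5. *For each large $T$, let $m,\hat m$ belong to the horizon $T$ and the density $\sigma_T$. Then*
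$$\liminf_{T\to\infty}|\mathcal A_2(m)-\mathcal A_2(\hat m)|>0,\qquad \liminf_{T\to\infty}|\mathcal A_2(m)-\mathcal A_1(m)|>c_* .$$

**Proof.** Lemma 2.1 applies, since its constants do not depend on the density. Put
$$y=m-z,\qquad\hat y=\hat m-\hat z,\qquad\omega=\mu\langle r,y\rangle,\qquad\hat\omega=\mu\langle r,\hat y\rangle .$$
All four quantities are $O(\sqrt T)$. By (6) and (18),
$$M(m-\mathbf d)+\mu Q_0y+\omega r=\tau,\qquad M(\hat m-\mathbf d)+\mu Q_0\hat y+\hat\omega r=0 . \tag{23}$$

*Step 1: the averages are determined by $\omega$ and $\hat\omega$.* Take the scalar product of (23) with the indicator vector $\chi$ of the $j$-th third of the horizon. We have $M\chi=(1+\gamma(1-a)^2)\chi+O(1)$, and $\int_{(j-1)/3}^{j/3}\sin(\pi x)\,dx=j/(2\pi)$ for $j=1,2$. Lemma 3.4(a) gives
$$\mathcal A_j(m)=d-\frac{j\beta\omega}{\sqrt T}+o(1),\qquad\mathcal A_j(\hat m)=d-\frac{j\beta\hat\omega}{\sqrt T}+o(1). \tag{24}$$

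*Step 2: the probabilistic constraint makes $\omega$ large.* By (7), (10) and (22),
$$\langle r,m\rangle^2\le\langle m,Qm\rangle\le b^2T/4+O(1).$$
On the other hand, $\langle r,\mathbf d\rangle=b\sqrt T+o(\sqrt T)$ by Lemma 3.4(a). Since $\|r\|^2\le q$, it follows that
$$\|m-\mathbf d\|^2\ge\frac{b^2T}{4q}-o(T).$$

Now multiply the first equation in (23) by $m-\mathbf d$. We have $\langle\tau,m-\mathbf d\rangle=\tau_0(l_0-d)=O(\sqrt T)$. Also $\langle Qy,m\rangle=\langle\nabla G(m),m\rangle\ge0$, because $0$ minimizes $G$. Therefore
$$\|m-\mathbf d\|^2\le\mu\langle y,Q_0\mathbf d\rangle+\omega\langle r,\mathbf d\rangle+O(\sqrt T)=\omega b\sqrt T+o(T).$$
Together the two estimates give
$$\liminf_{T\to\infty}\frac{|\omega|}{\sqrt T}\ge\frac{|b|}{4q}. \tag{25}$$
With (24) this proves the second assertion. Since $|\omega|\le C\mu\sqrt T$, it also shows that $\liminf\mu>0$.

*Step 3: freeing the endpoints changes $\omega$.* Suppose that the first assertion fails. By (24), $\omega-\hat\omega=o(\sqrt T)$ along a subsequence, to which we restrict ourselves. Rewrite (23) as
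$$Ky=M(\mathbf d-z)-\omega r+\tau,\qquad K\hat y=M(\mathbf d-\hat z)-\hat\omega r . \tag{26}$$
The entries of $\hat z$ and $M(\mathbf d-\hat z)$ are bounded, and $m_0=l_0$, $m_T=d$. Lemma 3.4(b) therefore gives
$$m_t-\hat m_t=\hat\omega\,(K^{-1}r)_t+o(\sqrt T)\qquad(t=0,T).$$
By (25) and Lemma 3.5, the case $t=T$ yields $\liminf\mathcal D_T/T>0$. By (8), we also obtain
$$\mathcal D_T\le\hat\omega\,\langle r,K^{-1}\tau\rangle+o(T). \tag{27}$$
We reach a contradiction by showing that $\langle r,K^{-1}\tau\rangle=o(\sqrt T)$.

Let $\eta=z-\hat z$, so that $|\eta_t|\le2$. Subtracting the equations in (26) gives
$$y-\hat y=K^{-1}\tau-K^{-1}M\eta+o(\sqrt T). \tag{28}$$
Using (11), then (28) and the identity $\mu Q_0K^{-1}=I-MK^{-1}$, we get
$$\begin{aligned}\kappa\mu\|\eta\|^2&\le\langle\eta,\mu Q_0(y-\hat y)\rangle+(\omega-\hat\omega)\langle\eta,r\rangle\\&=\langle\eta,\tau-MK^{-1}\tau\rangle-\langle\eta,(M-MK^{-1}M)\eta\rangle+o(T).\end{aligned}$$
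The first term in the last line is $o(T)$, since $\|\tau\|_1+\|K^{-1}\tau\|_1=o(T)$ by (7) and Lemma 3.4(b). The matrix $M-MK^{-1}M$ is positive semidefinite, because $K\ge M$. As $\liminf\mu>0$, we conclude that $\eta=o(\sqrt T)$. Now (28) gives
$$\langle r,K^{-1}\tau\rangle=\langle r,y-\hat y\rangle+o(\sqrt T)=\frac{\omega-\hat\omega}{\mu}+o(\sqrt T)=o(\sqrt T).$$
By (27), $\mathcal D_T=o(T)$, which is the desired contradiction. □

In Proposition 3.6 the noise depends on the horizon. Our main result provides a single noise process that works for infinitely many horizons.

**Theorem 3.7.** *Let $n=1$, $A=a>0$ and $F=[-1,1]$, and assume* (22). *Let $(\varepsilon_T)$ be any positive sequence tending to zero. Then there is a dense $G_\delta$ subset of $\mathcal S$ such that, for each spectral density in it, the inequalities*
$$|\mathcal A_2(m)-\mathcal A_2(\hat m)|>\varepsilon_T,\qquad \mathcal D_T>\varepsilon_TT,\qquad \min_{\bar l\in\mathbb R}\frac1T\sum_{t=1}^T|m_t-\bar l|>\frac{c_*}4 \tag{29}$$
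*hold simultaneously for infinitely many $T$.*

**Proof.** We first check that, for fixed $T\ge T_0$, the triple $(m,\hat m,\mu)$ depends continuously on $\sigma\in\mathcal S$. The functions $G$ and $\nabla G$ are jointly continuous in $(\sigma,u)$. The law of $(\xi_1,\dots,\xi_T)$ is continuous in total variation, so $p_{\max}(T)$ is continuous too. Along a convergent sequence of densities, the triples are bounded by Lemma 2.1. Every cluster point satisfies the optimality, feasibility and complementarity conditions of the limit problem, and these have a unique solution.

Put $\varepsilon'_T=\max(\varepsilon_T,2\sqrt{\varepsilon_T})$. For $k\ge\max(T_0,8)$, let $U_k$ be the set of densities for which some $T\ge k$ satisfies
$$|\mathcal A_2(m)-\mathcal A_2(\hat m)|>\varepsilon_T',\qquad|\mathcal A_2(m)-\mathcal A_1(m)|>c_* . \tag{30}$$
By continuity, $U_k$ is open.

Let $\sigma\in\mathcal S_0$ and let $v$ be small. By Proposition 3.6, $\sigma_T\in U_k$ for all large $T$, and $\|\sigma_T-\sigma\|_{L^1}\le3v$. Since $\mathcal S_0$ is dense, so is $U_k$. By Baire's theorem, $\bigcap_kU_k$ is a dense $G_\delta$ set.

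For each density in this set, (30) holds for infinitely many $T$. Each third of the horizon contains at least $T/4$ indices. The Cauchy–Schwarz and triangle inequalities therefore turn (30) into (29). □

### 3.5. Discussion of the assumptions

**The hypotheses of [4].** Theorem 3.8 of [4] obtains $\sup_T\mathcal D_T<\infty$ from the conditions numbered (38), (39) and (49) there. The first of these requires the entries of $\hat m$ to be bounded uniformly in $T$. For the noise considered here, inequality (8) shows that this condition alone implies the estimate. The proof of Theorem 3.1 verifies it for absolutely summable covariances.

Under (22), Theorem 3.7 with $\varepsilon_T=T^{-1/2}$ shows that the condition and the estimate both fail for a generic density. Moreover, by Lemma 2.1 and Proposition 3.6, the supremum of $\mathcal D_T$ over any nonempty open subset of $\mathcal S$ lies between two positive multiples of $T$ for all large $T$.

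**Condition (22).** A restriction of this form is necessary. Let $u$ solve (3) without the probabilistic constraint. Comparison with $(l_0,d,\dots,d)$ gives $\|u-\mathbf d\|\le C$, so that by (4)
$$G(u)-G(0)\le\frac{\|Lu\|^2}{2s^2}\le\frac{(|(1-a)d|\sqrt T+C)^2}{2s^2}.$$
If $\delta>(1-a)^2d^2/(2s^2)$, then $u$ is strictly feasible for large $T$. In that case $\mu=0$, $\hat m=\mathbf d$, and $\mathcal D_T$ is bounded for every $\sigma\in\mathcal S$. This covers all $\zeta\in(0,1)$ when $a=1$ or $d=0$. Otherwise this threshold and the one in (22) differ by the factor $\pi^4(\kappa+q)/\kappa$.

**The relation to Steklov's problem.** Take $s=1$ and $\sigma\equiv1$, and let $\phi_{T-1}$ be the orthonormal polynomial of degree $T-1$ for the measure $\sigma_T\,d\theta/2\pi$ on the circle. The last entry of $\mathsf T(\sigma_T)^{-1}\mathbf 1$ equals $\phi_{T-1}(1)$ times the leading coefficient of $\phi_{T-1}$, which is at most $1$. By (12), (13) and (17), this entry is
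$$\Big(1+\frac{v^2}{16}\langle\mathbf 1,N^{-1}\mathbf 1\rangle\Big)\operatorname{av}\frac1{1+w}\ \ge\ c(v)\sqrt T$$
with $c(v)>0$. Thus our densities attain the extremal order of growth that was established in [1, Theorem 0.3].

## 4. Two reservoir examples

### 4.1. A reservoir without losses

The long-horizon experiments in [4] use $a=1$, $\zeta=0.99996$ and covariances $0.05$, $0.03$, $0.015$ at the lags $0,1,2$. The spectral density is
$$0.05+0.06\cos\theta+0.03\cos2\theta=0.005+0.06\left(\cos\theta+\tfrac12\right)^2 .$$
So (2) holds, and Theorem 3.1 proves $\sup_T\mathcal D_T<\infty$ without hypotheses on the solutions. Since $a=1$, Section 3.5 also shows that the probabilistic constraint becomes inactive for sufficiently long horizons.

### 4.2. A reservoir with proportional losses

Let $a=1/2$, $F=[-1,1]$, $d=3/4$ and $s=3/2$, with arbitrary $l_0$ and $\gamma>0$. Then $q=1$, $\kappa=e^{-1/2}$ and $b=1/(2\pi^2)$. Condition (22) holds for $0<\delta\le1.2\cdot10^{-4}$, and in particular for the same value $\zeta=0.99996$.

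For independent Gaussian inflows of variance $9/4$, the quantity $\mathcal D_T$ is bounded. By Theorem 3.7, one can add an independent stationary Gaussian inflow of arbitrarily small variance so that, for instance,
$$|\mathcal A_2(m)-\mathcal A_2(\hat m)|>\frac1{\ln\ln T}$$
for infinitely many $T$. The added inflow has an integrable spectral density, so its correlations tend to zero.

## 5. Conclusion

For stationary Gaussian noise satisfying (2) and probability levels $\zeta^Tp_{\max}(T)$, the free-endpoint trajectory of [4] is always a turnpike in the time-averaged sense $\mathcal D_T/T\to0$. No rate of convergence is valid for the whole class, even in the middle of the horizon. The third inequality in (29) shows that this trajectory cannot in general be replaced by a steady state, even one that depends on $T$. Absolutely summable covariances restore the bound that is independent of the horizon.

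We have not determined the worst-case order of $\mathcal D_T$ for spectral densities that are also bounded above. We also leave open whether $\mathcal D_T=o(T)$ persists without (2), or for non-Gaussian stationary noise.
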